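# What Makes Online Agnostic RL Hard or Easy? Two Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia, Li, Rakhlin, Sekhari and Srebro (2023) proved two main theorems about agnostic PAC reinforcement learning (RL) with online access. Small spanning capacity does not make a policy class efficiently learnable, but small spanning capacity together with the sunflower property does. We give short, self-contained proofs of both. The lower bound follows from an encoding argument and the birthday bound, with no information theory. For the upper bound, we splice stored rollouts into exact, independent episodes of each policy, so there is no model to estimate and no error to propagate. Both proofs give slightly more than the originals. The lower bound loses its cap of $2^{H/3}$, and the factor $K^2D^6$ in the upper bound becomes $KD^4$.

## 1 Introduction

When a state space is too large to explore, a learner can aim to match the best member of a given policy class $\Pi$. In agnostic PAC RL, it interacts with an arbitrary unknown Markov decision process (MDP) and must output a policy $\hat\pi$ with

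$$V^{\hat\pi}\ \ge\ \max_{\pi\in\Pi}V^\pi-\varepsilon. \tag{1}$$

Jia et al. (2023) introduced the *spanning capacity* of $\Pi$ to measure the cost of this task. With a generative model it is the right measure, by short reductions to trajectory trees and to bandits. Most of their technical work concerns online access, where they prove a superpolynomial lower bound (their Theorem 3) and a polynomial upper bound for *sunflower* classes (their Theorem 4).

Their lower bound passes through several changes of measure at a stopping time. Their upper bound estimates a Markov reward process for every policy and tracks the errors through dynamic programming. This paper asks:

<p align="center"><em>How much of this machinery do the two theorems need?</em></p>

Neither tool turns out to be necessary. Our contributions are the following.

- **Lower bound (Section 4).** We bound the spanning capacity of the hard class by giving each trajectory a short code. We then show that the learner sees pure noise until it revisits a lock or guesses its key.
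- **Upper bound (Section 5).** Rejection sampling turns a rollout of a random core policy into an exact piece of an episode of any $\pi\in\Pi$. Our algorithm joins these pieces and collects more data where they run out. Its analysis is that of a Monte Carlo average.

The only outside results used are the Hoeffding and Chernoff inequalities. Appendix A compares the proofs with earlier work and credits the ideas we borrow.

## 2 Setup

### 2.1 RL Preliminaries

**Markov Decision Processes.** An MDP has finite disjoint layers $\mathcal S_1,\dots,\mathcal S_H$ with union $\mathcal S$, and a finite action set $\mathcal A$. An episode starts at $s_1\sim\mu$. Playing $a_h$ at $s_h$ gives a reward $r_h\sim R(s_h,a_h)$ and a next state $s_{h+1}\sim P(\cdot\mid s_h,a_h)$. The *return* $\sum_h r_h$ always lies in $[0,1]$.

We add a root $s_\top$ in layer $0$, whose only action gives reward $0$ and draws $s_1\sim\mu$. We also add a terminal state $s_\bot$ in layer $H+1$.

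**Policies.** The class $\Pi\subseteq\mathcal A^{\mathcal S}$ consists of deterministic policies. We write $V^\pi$ for the expected return of $\pi$, and $d^\pi(s)$ for the probability that $\pi$ visits $s$. A piece of a trajectory is *consistent* with $\pi$ if each of its actions is the one that $\pi$ prescribes.

### 2.2 Agnostic PAC RL

An online algorithm plays whole episodes and may choose its actions using its history and private randomness. It is *$(\varepsilon,\delta)$-PAC* for a family of MDPs if, on each member, its output satisfies (1) with probability at least $1-\delta$. The output need not belong to $\Pi$.

## 3 Spanning Capacity

In a *deterministic* MDP, the start state and all transitions are deterministic, so each policy follows a single path.

**Definition 1** (Spanning capacity; Jia et al., 2023). The spanning capacity $\mathfrak C(\Pi)$ is the maximum, over deterministic MDPs and layers $h\in[H]$, of the number of state-action pairs in layer $h$ that lie on the path of some $\pi\in\Pi$.

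The upper bound uses this quantity only through the following known fact, which we prove in Appendix B.

**Lemma 1** (Coverability). *In every MDP, $\sum_{s\in\mathcal S}\max_{\pi\in\Pi}d^\pi(s)\le H\,\mathfrak C(\Pi)$.*

## 4 Online RL: Small Spanning Capacity Is Not Enough

**Theorem 1** (Lower bound). *Let $0<\varepsilon\le 1/100$, and let $\ell\ge2$ and $H$ be integers with $\varepsilon^{-\ell}\le 2^H$. On a space with horizon $H$, two actions and $H\,2^{2H+1}$ states, there are a policy class $\Pi$ and a family of MDPs $\mathcal M$ such that:*

1. *$|\Pi|=\lceil \varepsilon^{-\ell}/6\rceil$ and $\mathfrak C(\Pi)\le 2H(6H^2)^\ell\le H^{4\ell+2}$;*
2. *$\Pi$ contains an optimal policy for every member of $\mathcal M$;*
3. *every $(\varepsilon,1/8)$-PAC algorithm for $\mathcal M$ uses at least $\varepsilon^{-\ell}/120$ episodes in expectation on some member of $\mathcal M$.*

This implies Theorem 3 of Jia et al. (2023) and its version with explicit constants, their Theorem 5. The latter assumes that $H$ is large and $\varepsilon<1/(100H)$, and gives $\min\{\varepsilon^{-\ell}/120,\ 2^{H/3-3}\}$ episodes at accuracy $\varepsilon/16$. Choosing $\varepsilon=2^{-\sqrt H}$ and $\ell=\lfloor\sqrt H\rfloor$ recovers their separation: a class of capacity $2^{O(\sqrt H\log H)}$ can require $2^{\Omega(H)}$ episodes.

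**Proof Idea.** As in the original construction, each episode takes place in one of exponentially many combination locks. Each policy plays a key on a random $\Theta(\varepsilon)$ fraction of the locks and plays $0$ elsewhere. A trajectory that plays $1$ in fewer than $\ell$ locks has an endpoint with a short description. A trajectory that plays $1$ in $\ell$ locks nearly identifies its policy. Hence the capacity is small.

Random state labels hide the learner's progress through a lock, so the learner can only try keys one at a time. The complete proof is in Appendix C.

## 5 Efficient Online Learning of Sunflowers

**Definition 2** (Sunflower; Jia et al., 2023). The class $\Pi$ is a *$(K,D)$-sunflower* if there are core policies $\rho_1,\dots,\rho_K\in\mathcal A^{\mathcal S}$, not necessarily distinct, and sets $\mathcal S_\pi\subseteq\mathcal S$ of size at most $D$ with the following property. If $(s_h,a_h,\dots,s_{h'},a_{h'})$ is consistent with $\pi\in\Pi$ and $s_{h+1},\dots,s_{h'}\notin\mathcal S_\pi$, then it is consistent with some core policy.

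**Theorem 2** (Upper bound). *Let $\Pi$ be a $(K,D)$-sunflower and let $\varepsilon,\delta\in(0,1)$. On every MDP, with probability at least $1-\delta$, Algorithm 1 returns a policy $\hat\pi\in\Pi$ satisfying (1) after*

$$O\!\left(\Big(\frac1{\varepsilon^2}+\frac{HD^4\,\mathfrak C(\Pi)}{\varepsilon^4}\Big)\,K\log\frac{(D+2)|\Pi|}{\delta}\right)\quad\text{episodes.}$$

Theorem 4 of Jia et al. (2023) gives this guarantee with $D^6$ and $K^2$ in place of $D^4$ and $K$, and with the logarithm of $D$ hidden in $\widetilde O$. Their bound is attained by the algorithm POPLER. Ours is attained by a simpler algorithm with the same inputs and the same access to the MDP.

### 5.1 Algorithm and Proof Idea

A *rollout* from a state $s$ consists of a uniformly random index $k\in[K]$ and the rest of an episode played from $s$ by $\rho_k$, including its rewards. For each state $s$, the algorithm keeps a list $\mathcal D_s$ of rollouts from $s$, initially empty. It fills the lists with one subroutine.

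> $\mathsf{Collect}(\pi,s,n)$: Play $n$ episodes with $\pi$. Whenever one reaches $s$, finish it with a rollout from $s$ and append that rollout to $\mathcal D_s$.

**Key Tool: Replay.** Fix $\pi\in\Pi$.

- The *$\pi$-segment* of a path from $s$ is its initial piece up to the first later state in $\mathcal S_\pi\cup\{s_\bot\}$. It includes that state, but not the action or reward there.
- The policy $\pi$ *accepts* a rollout with index $k$ if the rollout's $\pi$-segment is consistent with $\pi$, and $k$ is the least index for which that segment is consistent with $\rho_k$.
- The *$i$-th replay* of $\pi$ starts at $s_\top$. From its current state $s$, it follows the $\pi$-segment of the $i$-th rollout in $\mathcal D_s$ that $\pi$ accepts. It repeats this step until it reaches $s_\bot$. If the required rollout does not exist, the replay *stalls* at $s$.

Replays are computed from the lists and cost no episodes. We use replays $1,\dots,m$ of each policy, with parameters

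$$\theta=\frac{\varepsilon}{2D+2},\qquad m=\left\lceil\frac1{\theta^{2}}\log\frac{(2D+3)|\Pi|^2}{\delta}\right\rceil. \tag{2}$$

> **Algorithm 1** (Replay)
>
> 1. Call $\mathsf{Collect}(\pi,s_\top,2Km)$ with an arbitrary $\pi\in\Pi$.
> 2. While there are $\pi\in\Pi$ and $s\in\mathcal S_\pi$ such that more than $2\theta m$ replays of $\pi$ stall at $s$, call $\mathsf{Collect}(\pi,s,\lceil 2Km/\theta\rceil)$.
> 3. Let $\widehat V^\pi$ be the average return of the $m$ replays of $\pi$, counting stalled replays as $0$. Return a maximizer $\hat\pi$ of $\widehat V^\pi$.

**Why Does This Work?** The replays of $\pi$ are initial pieces of $m$ independent episodes of $\pi$. If many of them stall at $s$, then $\pi$ visits $s$ often, so one call to $\mathsf{Collect}$ gathers enough rollouts at $s$ for every policy. Lemma 1 limits the number of such states. Once few replays stall, $\widehat V^\pi$ is close to an ordinary Monte Carlo average. The complete proof is in Appendix D.

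## 6 Conclusion and Discussion

Both theorems depend on whether the learner can return to the states that matter. In the lower bound it rarely meets a lock twice. In a sunflower, it only needs to return to states of $\mathcal S_\pi$ that $\pi$ visits often, and $\pi$ itself leads it there. Two limitations of the original results remain.

- *Efficiency.* Algorithm 1 enumerates $\Pi$. We also chose its parameters for brevity and did not try to improve the rate $\varepsilon^{-4}$.
- *Explicitness.* The hard class is still obtained by the probabilistic method.

## References

- M. Bellare and P. Rogaway. The security of triple encryption and a framework for code-based game-playing proofs. *EUROCRYPT*, 2006.
- R. Fonteneau, S. Murphy, L. Wehenkel and D. Ernst. Model-free Monte Carlo-like policy evaluation. *AISTATS*, 2010.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari and N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023. arXiv:2310.06113.
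- M. Kearns, Y. Mansour and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- A. Krishnamurthy, G. Li and A. Sekhari. The role of environment access in agnostic reinforcement learning. *COLT*, 2025. arXiv:2504.05405.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- G. Lawler. A self-avoiding random walk. *Duke Mathematical Journal*, 1980.
- Gaoyuan Li, Y. Liang, H. Shan, X. Wang, Z. Chen and J. Xin. When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588, 2026.
- Gene Li. *Agnostic Reinforcement Learning: Foundations and Algorithms*. PhD thesis, TTIC, 2025. arXiv:2506.01884.
- Gene Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.
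- T. Mandel, Y.-E. Liu, E. Brunskill and Z. Popović. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.
- A. Sekhari, C. Dann, M. Mohri, Y. Mansour and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.
- T. Xie, D. Foster, Y. Bai, N. Jiang and S. Kakade. The role of coverage in online reinforcement learning. arXiv:2210.04157, 2022.

## Appendix A: Comparison to Related Work

**The Original Lower Bound.** We keep the design of Jia et al. (2023, Appendix E), which combines many randomly labeled locks with a random set system that has small $\ell$-wise intersections. The locks build on Sekhari et al. (2021). Three changes shorten the proof.

- Each policy has a single key, and its set of locks has a fixed size. This removes the row and column concentration estimates and the separate assignment of keys in each lock.
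- The capacity count jumps to the *last* action $1$ in each lock, in the manner of loop erasure (Lawler, 1980). The path between the first and last such action can then be ignored.
- Rewards are noiseless, and we run the learner's output for a few extra episodes. It then suffices to bound the probability of ever seeing a reward. This removes the stopping-time lemma, the total variation chain rule, both KL lemmas, and the count of instances on which one output can succeed.

The principle that fresh observations reveal nothing is standard for these locks; see also Krishnamurthy et al. (2025) and Li (2026). Lemma 3 expresses it as an "identical until bad" argument (Bellare and Rogaway, 2006).

**The Original Upper Bound.** From POPLER (Jia et al., 2023; see also Li, 2025, Chapter 5) we keep the data collection subroutine, the cutting of trajectories at $\mathcal S_\pi$, and the use of coverability (Xie et al., 2022) to bound the number of rounds. Exploring where data is missing goes back to Kearns and Singh (2002).

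The analysis of POPLER also needs importance-weighted estimates of transitions and rewards, population and empirical Markov reward processes that change between rounds, two dynamic programs and a simulation lemma. It must then relate occupancies and values in these processes to those in the MDP. Lemmas 4 and 5 replace all of this.

**Later Work on Spanning Capacity.** Li et al. (2026) determine the logarithm of the minimax sample complexity at a given capacity, up to constant factors, and show that the sunflower property is not necessary. They also obtain a separation at constant accuracy, which Theorem 1 does not give. By their description, that construction adds an address-selection stage to the locks and the intersection argument. We have not compared its proof with ours step by step, and we claim no priority for the individual steps of Appendix C.

Their Segment Cover algorithm, like POPLER, estimates transitions and rewards between cut states and applies backward substitution. It assigns each segment to the earliest sampling policy that matches it, which is the tie-breaking rule in our definition of acceptance. The proof of Lemma 1 given below appears in their Section 4.1. The lemma itself is due to Jia et al. (2023).

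**Reusing Stored Data.** Kearns et al. (1999) evaluate a whole class on shared random trees. Fonteneau et al. (2010) join logged transitions into artificial episodes, and Mandel et al. (2016) use per-state queues with rejection sampling for offline evaluation. We apply rejection sampling to whole segments, for which the sunflower property gives acceptance probability exactly $1/K$, and we let stalls direct exploration. Drawing the data in advance is the reward-stack device from bandit theory (Lattimore and Szepesvári, 2020).

## Appendix B: Proof for Section 3

**Proof of Lemma 1.** Draw a deterministic MDP $F$ by sampling a start state from $\mu$ and, independently for each $(s,a)$, a successor from $P(\cdot\mid s,a)$. A path never uses a pair twice, so the path of $\pi$ in $F$ has the same law as in the original MDP. Therefore

$$\max_{\pi\in\Pi}d^\pi(s)\le \mathbb P[\text{some }\pi\in\Pi\text{ visits }s\text{ in }F].$$

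Summed over $s\in\mathcal S$, the right side is the expected number of states that $\Pi$ visits in $F$. This is at most $H\,\mathfrak C(\Pi)$. ∎

## Appendix C: Proofs for Section 4

### C.1 Construction of the Policy Class

Put $N=\lceil\varepsilon^{-\ell}/6\rceil$ and $J=4^H$. The hypotheses give $H\ge3$, $N\le\varepsilon^{-\ell}\le2^H$ and $\varepsilon J\ge1$.

The states are the triples $(j,b,h)\in[J]\times\{0,1\}\times[H]$. We call $j$ the *lock* and $b$ the *bit*, and $h$ is the layer. Fix any set $X\subseteq\{0,1\}^H$ of $N$ *keys*. Given sets $I_x\subseteq[J]$ of size $\lceil2\varepsilon J\rceil$, let $\Pi$ consist of the $N$ distinct policies

$$\pi_x(j,b,h)=x_h\cdot\mathbf 1\{j\in I_x\},\qquad x\in X.$$

**Lemma 2.** *The sets $I_x$ can be chosen so that $\mathfrak C(\Pi)\le2H(6H^2)^\ell$.*

### C.2 Construction of the MDPs

The family $\mathcal M$ has one member $M_{x,\phi}$ for each key $x\in X$ and each map $\phi:[J]\times[H]\to\{0,1\}$. Call the state $(j,b,h)$ *good* if $b=\phi(j,h)$.

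An episode starts at the good first-layer state of a uniformly random lock $j$ and stays in that lock. The next state is good exactly when the current state is good and the action is $x_h$. The only nonzero reward is $1$, paid for playing $x_H$ at the good last-layer state of a lock in $I_x$.

The return is thus $\mathbf 1\{j\in I_x,\ a_{1:H}=x\}$. In particular, $\pi_x$ is optimal and has value at least $2\varepsilon$.

**Lemma 3.** *Draw $x$ and $\phi$ independently and uniformly. Any procedure that plays $T$ episodes in $M_{x,\phi}$ sees a nonzero reward with probability at most $T/N+T^2/(2J)$.*

### C.3 Proof of Theorem 1

Parts 1 and 2 follow from the construction and Lemma 2. For part 3, suppose that an $(\varepsilon,1/8)$-PAC algorithm uses at most $N/20$ episodes in expectation on every member of $\mathcal M$. Run it for at most $\lfloor N/5\rfloor$ episodes. If it stops, play its output $\hat\pi$ for $\lceil2/\varepsilon\rceil$ further episodes.

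Fix any member of $\mathcal M$. By Markov's inequality and the PAC guarantee, with probability at least $1-\frac14-\frac18=\frac58$ the algorithm stops in time and $V^{\hat\pi}\ge\varepsilon$. So this procedure sees a nonzero reward with probability at least $\frac58(1-e^{-2})>\frac12$.

On the other hand, $\lceil 2/\varepsilon\rceil\le3/\varepsilon\le\varepsilon^{-2}/30\le N/5$. After padding with arbitrary episodes, the procedure plays $T=\lfloor2N/5\rfloor$ episodes. Since $N^2\le J$, Lemma 3 bounds the same probability, averaged over $\mathcal M$, by $\frac25+\frac2{25}<\frac12$. This is a contradiction, so some member requires more than $N/20\ge\varepsilon^{-\ell}/120$ episodes in expectation. ∎

### C.4 Proof of Lemma 2

**Choosing the Sets.** Let $q=2H\cdot3^\ell$. Choose the sets $I_x$ independently and uniformly among sets of size $\lceil2\varepsilon J\rceil\le3\varepsilon J$. The probability that some $\ell$ distinct locks all belong to $I_x$ for $q$ different keys $x$ is at most

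$$J^\ell\binom Nq(3\varepsilon)^{\ell q}\ \le\ J^\ell\Big(\frac{e\,3^\ell}{q}\Big)^q\ \le\ 2^{2H\ell-q}\ <\ 1.$$

Fix a choice for which this does not happen.

**Encoding a Path.** Fix a deterministic MDP and a layer $h$. The transitions may move between locks. Let $(s_t,a_t)_{t\le h}$ be the path of $\pi_x$. Starting from $v_0=0$, define for $i=1,2,\dots$:

- $u_i$, the first layer in $(v_{i-1},h]$ at which the path plays $1$ (stop if there is none);
- $j_i$, the lock of $s_{u_i}$;
- $v_i$, the last layer in $[u_i,h]$ at which the path plays $1$ in lock $j_i$;
- $b_i$, the bit of $s_{v_i}$.

The locks $j_i$ are distinct by the choice of $v_i$. They lie in $I_x$ because $\pi_x$ plays $1$ in them.

The *code* of $x$ is the list of triples $(u_i,v_i,b_i)$, cut off after $\ell$ entries. Each of its $\ell$ positions is blank or holds one of $H(H+1)$ triples, so there are at most $(2H^2)^\ell$ codes.

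**Decoding.** The code determines $j_i$ and $s_{v_i}$ for each of its entries, by induction on $i$. The path reaches $s_{u_1}$ from the start state by playing zeros. For $i>1$, it reaches $s_{u_i}$ from $s_{v_{i-1}}$ by playing $1$ and then zeros. This determines $s_{u_i}$, hence $j_i$, hence $s_{v_i}=(j_i,b_i,v_i)$.

If a code has fewer than $\ell$ entries, all actions after the last $v_i$ are $0$, so the code determines $(s_h,a_h)$. If it has $\ell$ entries, it determines $\ell$ distinct locks in $I_x$, so fewer than $q$ keys have this code. In both cases a code accounts for at most $q$ pairs $(s_h,a_h)$. Hence $\mathfrak C(\Pi)\le q(2H^2)^\ell=2H(6H^2)^\ell$. ∎

### C.5 Proof of Lemma 3

Consider the *null* environment, in which each episode stays in a uniformly random lock, all bits are independent fair coins, and all rewards are $0$. Call a transcript of $T$ null episodes *quiet for $x$* if its locks are distinct and none of its $T$ action strings equals $x$.

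Fix $x$ and a transcript that is quiet for $x$. In $M_{x,\phi}$, the bit observed at layer $h$ of lock $j$ is

$$\phi(j,h)\oplus\mathbf 1\{a_{1:h-1}\ne x_{1:h-1}\}.$$

The transcript therefore prescribes the values of $\phi$ at exactly $TH$ distinct arguments, and its zero rewards are correct for $M_{x,\phi}$. With $\phi$ uniform, its probability is $J^{-T}2^{-TH}$ times the product of the procedure's conditional probabilities for its actions. This is also its probability in the null environment.

Sum over quiet transcripts and average over $x$. The probability of seeing no reward is then at least the probability that a null transcript is quiet for an independent uniform key. A null transcript repeats a lock with probability at most $T^2/(2J)$, and it contains the independent key with probability at most $T/N$. ∎

## Appendix D: Proofs for Section 5

### D.1 Supporting Lemmas

**Lemma 4** (Rejection sampling). *For every $\pi\in\Pi$ and $s\in\mathcal S\cup\{s_\top\}$, the policy $\pi$ accepts a rollout from $s$ with probability $1/K$. Given acceptance, the rollout's $\pi$-segment has the same law as the $\pi$-segment obtained by playing $\pi$ from $s$.*

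**Proof.** Let $\sigma=(s_h,a_h,\dots,s_{h'},a_{h'},s_{h'+1})$ list the states and actions of a $\pi$-segment from $s$ that is consistent with $\pi$. None of $s_{h+1},\dots,s_{h'}$ lies in $\mathcal S_\pi$, so by Definition 2 some core policy is consistent with $\sigma$. (If $s=s_\top$, ignore the root action, which all policies share.)

A rollout is accepted with segment $\sigma$ exactly when it draws the least index of such a policy and then makes the transitions of $\sigma$. This has probability

$$\frac1K\prod_{t=h}^{h'}P(s_{t+1}\mid s_t,a_t),$$

which is $1/K$ times the probability of $\sigma$ under $\pi$. Summing over $\sigma$ gives acceptance probability $1/K$, and dividing gives the conditional law of $\sigma$. Given $\sigma$, the rewards have the same law in both experiments. ∎

**Lemma 5** (Replays are exact). *A run of Algorithm 1 can be coupled with trajectories $(\tau_i^\pi)_{\pi\in\Pi,\,i\in[m]}$ so that, for each $\pi$:*

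1. *$\tau^\pi_1,\dots,\tau^\pi_m$ are independent episodes of $\pi$;*
2. *at every stage of the run, the $i$-th replay of $\pi$ is an initial piece of $\tau_i^\pi$.*

**Proof.** Before the run, draw an infinite list of independent rollouts from each state, independently across states. When $\mathsf{Collect}$ needs a rollout from $s$, give it the next unread entry of the list for $s$. The part of the episode before $s$ uses fresh randomness. By the Markov property, this does not change the law of the run.

Let $\tau_i^\pi$ be the $i$-th replay of $\pi$ on the infinite lists. Part 2 holds because $\mathcal D_s$ is always a prefix of the infinite list for $s$.

For part 1, fix $\pi$. Let $\sigma_{s,i}$ be the $\pi$-segment of the $i$-th rollout that $\pi$ accepts in the infinite list for $s$. By Lemma 4, these segments exist almost surely and are independent, and each has the law of a segment played by $\pi$ from $s$. The trajectory $\tau_i^\pi$ uses only segments with second index $i$, so the $m$ trajectories are independent. Layers increase along $\tau_i^\pi$, so each of its steps reads a fresh segment. By the Markov property, $\tau_i^\pi$ is an episode of $\pi$. ∎

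### D.2 Proof of Theorem 2

**The Good Event.** Call a state $s$ *full* if every policy in $\Pi$ accepts at least $m$ rollouts in $\mathcal D_s$. No replay stalls at a full state, and a full state stays full. Say that a call $\mathsf{Collect}(\pi,s,n)$ is *large* if $n\,d^\pi(s)\ge2Km$. Under the coupling of Lemma 5, consider three events.

- **(a)** For every $\pi$, the average return of $\tau_1^\pi,\dots,\tau_m^\pi$ is within $\theta$ of $V^\pi$.
- **(b)** For every $\pi$ and $s\in\mathcal S_\pi$, at most $(d^\pi(s)+\theta)m$ of these trajectories visit $s$.
- **(c)** For every $s$, the first large call at $s$, if there is one, leaves $s$ full.

By Hoeffding's inequality, (a) and (b) both hold except with probability $(D+2)|\Pi|e^{-2m\theta^2}$.

For (c), condition on the algorithm's history before the first large call $\mathsf{Collect}(\pi,s,n)$ at $s$. By Lemma 4, the number of new rollouts accepted by a given $\pi'\in\Pi$ is binomial with mean $n\,d^\pi(s)/K\ge2m$. By Chernoff's inequality, it is below $m$ with probability at most $e^{-m/4}$. There are $|\Pi|$ choices of $\pi'$ and at most $(D+1)|\Pi|$ possible targets $s$.

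Since $\theta\le1/2$, a union bound and (2) show that all three events hold except with probability

$$(2D+3)|\Pi|^2e^{-m\theta^2}\le\delta.$$

Assume from now on that they hold.

**Number of Episodes.** The call in step 1 is large, so it leaves $s_\top$ full. Suppose that step 2 selects $(\pi,s)$. By Lemma 5, more than $2\theta m$ of the trajectories $\tau_i^\pi$ visit $s$. Then (b) gives $d^\pi(s)>\theta$, so the call is large. By (c), the state $s$ is full afterwards and is never selected again.

The selected states are therefore distinct, and each has $\max_{\pi\in\Pi} d^\pi(s)>\theta$. By Lemma 1, there are at most $H\,\mathfrak C(\Pi)/\theta$ of them. The algorithm stops after at most

$$2Km+\frac{H\,\mathfrak C(\Pi)}{\theta}\left\lceil\frac{2Km}{\theta}\right\rceil$$

episodes. If $D\ge1$, then $1/\theta\le4D/\varepsilon$, and (2) gives the stated bound. If $D=0$, step 2 never runs, and the count is $2Km=O(K\varepsilon^{-2}\log(2|\Pi|/\delta))$.

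**Accuracy.** When the loop ends, at most $2D\theta m$ replays of any policy $\pi$ stall. Each of its other replays equals the corresponding $\tau_i^\pi$. Returns lie in $[0,1]$, so (a) gives

$$V^\pi-(2D+1)\theta\ \le\ \widehat V^\pi\ \le\ V^\pi+\theta.$$

Hence, for every $\pi\in\Pi$,

$$V^{\hat\pi}\ \ge\ \widehat V^{\hat\pi}-\theta\ \ge\ \widehat V^\pi-\theta\ \ge\ V^\pi-(2D+2)\theta\ =\ V^\pi-\varepsilon.\qquad∎$$

## Appendix E: Technical Tools

**Hoeffding's Inequality.** Let $\bar Z$ be the average of $m$ independent random variables with values in $[0,1]$. For $t>0$, each of the events $\bar Z-\mathbb E\bar Z\ge t$ and $\bar Z-\mathbb E\bar Z\le-t$ has probability at most $e^{-2mt^2}$.

**Chernoff's Inequality.** If $Z$ is binomial with mean $\lambda$, then $\mathbb P[Z\le\lambda/2]\le e^{-\lambda/8}$.
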